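# A Cubic Flatness Barrier for Domain Generalization in Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Flatness-Aware Minimization for Domain Generalization (FAD) penalizes the zeroth-order and first-order flatness of the pooled source loss at a radius $\rho$. We determine how small this objective can become before transfer is lost, in a content–style model with $m$ orthonormal source styles and a target whose style is their average. We consider two-layer ReLU networks without output bias, of width at least a constant times $m$, with population squared or logistic loss and $\rho\le1$. The least value of source loss plus flatness is $\Theta(\rho^2/m)$. Among networks that beat the zero predictor on the target by a fixed fraction, it is $\Theta(\rho^2/m+\rho^3)$. Hence, when $m\rho\to\infty$ and weight decay is small, every near-minimizer fits the sources and is asymptotically no better than zero on the target. Weight decay alone, or combined with a per-domain flatness penalty, gives exactly invariant networks. In a two-class instance with a structured initialization, we also prove that full-batch FAD, with small constant step size and radius, erases a good target predictor that gradient descent keeps.

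## 1. Introduction

Domain generalization (DG) asks for a predictor that is trained on several source domains and works on an unseen one. A widely used approach is to seek flat minima of the pooled source loss. Zhang et al. [1] combine the flatness notions of SAM [2] and GAM [3] into the FAD penalty. They bound the target error by the source loss, this penalty, a domain discrepancy and a sampling term, and they infer that lowering the first two terms should help. They also ask whether geometric assumptions on the data could let flatness control the discrepancy.

We study a geometry that appears favorable. Labels depend only on content, all domains share the content distribution, source data are unlimited, and the target style is the average of the source styles. For two-layer ReLU networks, we find that a sufficiently small objective *forces* failure on the target.

Two effects cause this. First, a weight perturbation has one norm budget for all domains. A network can therefore divide its flatness penalty by $m$ by keeping a separate copy of itself for each domain. Second, ReLU is convex, so a unit that serves the average style cannot be hidden from the sources. The best compromise shares each such unit among a fraction of order $\rho$ of the domains, and it costs $\rho^3$.

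Our contributions are as follows. Unless stated otherwise, they concern two-layer ReLU networks without output bias, squared or logistic loss, and $\rho\le1$.

- For any bounded source distribution, any width and any weight norm, we bound the output of a flat network at points deep inside the data (Theorem 3.1).
- In the content–style model, for width at least a constant times $m$, we prove matching upper and lower bounds on source loss plus flatness, with and without a transfer requirement. The two optima separate at $m\asymp1/\rho$, for every mixture of the two flatness notions (Theorem 3.2).
- Beyond that scale, with small weight decay, all near-minimizers fail. Replacing pooled flatness by per-domain flatness makes all weight-decayed minimizers invariant (Corollary 3.3 and Proposition 3.4).
- For a structured two-class example with squared loss, we prove that the full-batch four-gradient iteration of [1], with small constant step size and radius, drives the target output to zero (Theorem 4.1).

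## 2. Related Works

### 2.1. Optimizers

Full-batch SAM is known to oscillate across a manifold of minima while drifting toward a smaller top Hessian eigenvalue [4, 5]. In diagonal linear networks it can select different features from gradient descent [6]. Theorem 4.1 follows the same kind of drift for the FAD update, for all time and with an explicit rate. Its potential function is the familiar conserved quantity of gradient flow on diagonal networks [7].

### 2.2. Domain Generalization and Flatness

Flatness enters several upper bounds on target error [1, 8, 9], although experiments sometimes find that sharper models transfer better [10]. Ballas and Diou [11] argue that gradient alignment is needed alongside flatness.

The closest DG work is that of Song et al. [12]. They show that pooled flatness need not imply per-domain flatness or bound the worst-case domain risk, and they propose penalizing each domain separately. These results show that pooled flatness can be insufficient for transfer. We show that it can be incompatible with transfer, and we identify the scale at which this happens.

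### 2.3. Flatness of Loss Landscapes

Flat minimizers can overfit a finite sample, both in ReLU networks [13] and in smooth convex problems, where sharpness-aware algorithms can also overfit [14]. Our lower bound holds with unlimited data and covers every sufficiently flat network. Our flattest network adapts the one-unit-per-sample constructions of [13, 15] to whole domains.

Hessian bounds control weighted variation norms of ReLU networks [16], and Liang et al. [15] express this control through half-space depth. Our Lemma A.1 uses their idea. It does not yield the cubic barrier, because our target inputs have half-space depth at most $1/m$. The barrier comes from finite perturbations that switch units on, and it is governed by the zonoid depth of Koshevoy and Mosler [17].

## 3. Method

**Notations.** An input is $x=(z,s,1)$, with content $z$ in the unit ball of $\mathbb R^d$ and style $s\in\mathbb R^{m+1}$, where $m\ge2$. Let $s_1,\dots,s_{m+1}$ be the standard basis, and let $s^{(e)}$ be the $e$-th coordinate of $s$. In every domain $z\sim\mu$, where $\mu$ either has finite support or has a density. Source $e\le m$ has style $s_e$. The target has style $\bar s=\frac1m\sum_{e\le m}s_e$. We also consider the new style $s_{m+1}$.

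Write $\sigma(t)=\max(t,0)$. All domains are labeled by one teacher
$$f^*(z)=\sum_{i=1}^H a_i^*\sigma(\pi_i(z)),$$
where the $\pi_i$ are affine and $|a_i^*|,|\pi_i|,|f^*|\le1$ on the unit ball. We assume that $f^*$ is not $\mu$-almost everywhere zero. The learner is
$$f_\theta(x)=\sum_{j=1}^W a_j\sigma(p_j(x)),\qquad p_j(x)=\langle w_j,x\rangle,\qquad \theta=(a_j,w_j)_{j\le W}.$$
The last coordinate of $w_j$ is the bias of unit $j$. All norms are Euclidean.

The loss $\ell(t,y)$ is either $\frac12(t-y)^2$ or the excess binary cross-entropy of logit $t$ when the true logit is $y$. Both vanish together with their derivatives at $t=y$. Their second derivatives lie in $[0,1]$ and exceed $1/10$ on $[-2,2]$. Therefore, for $|y|\le1$,
$$\ell(t,y)\ge\tfrac1{20}\min\{|t-y|^2,|t-y|\},\qquad |\partial_t\ell(t,y)|\le|t-y|.\tag{1}$$

Let $\mathcal E_e$, $\mathcal E_{\rm te}$ and $\mathcal E_{\rm new}$ be the population losses at styles $s_e$, $\bar s$ and $s_{m+1}$. Let $P$ be the uniform mixture of the sources, with loss $\mathcal E_{\rm tr}$. The zero predictor has loss $V=\mathbb E\,\ell(0,f^*(z))\in(0,\frac12]$ in every domain.

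Throughout, $0<\rho\le1$ and $0\le\alpha\le1$. Constants $c,C$ may depend on $\mu$ and the teacher, but not on $m$, $W$ or the hyperparameters.

### 3.1. A General Flatness Barrier

**Definition 3.1 (flatness [1–3]).** On the closed ball $B(\theta,\rho)$, let
$$R^{(0)}(\theta)=\max_{B(\theta,\rho)}\mathcal E_{\rm tr}-\mathcal E_{\rm tr}(\theta),\qquad R^{(1)}(\theta)=\rho\cdot\operatorname{Lip}\big(\mathcal E_{\rm tr}|_{B(\theta,\rho)}\big),$$
and let $R^{\rm FAD}=\alpha R^{(0)}+(1-\alpha)R^{(1)}$.

For a continuously differentiable loss, the Lipschitz constant equals the maximal gradient norm used in [1]. In all cases $R^{(0)}\le R^{\rm FAD}\le R^{(1)}$.

**Definition 3.2 (deep points [17]).** A point is *$\kappa$-deep* if it is the mean of a probability measure $Q\le\kappa P$.

**Theorem 3.1.** *Let $\bar x$ be $\kappa$-deep. For any network $\theta$, put*
$$\lambda=\frac{320\,\kappa\,\big(\mathcal E_{\rm tr}(\theta)+R^{(0)}(\theta)\big)}{\rho^2}.\tag{2}$$

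*(a) If $\lambda<\rho^2$, every hidden unit vanishes at $\bar x$.*

*(b) If $\lambda\le1$, then $|f_\theta(\bar x)|\le18\lambda^2/\rho^2$.*

*The same holds for any boundedly supported $P$ on inputs with last coordinate $1$, and any labels in $[-1,1]$.*

*Remark.* Neither the width, the dimension nor the weight norm appears. For fixed $\kappa$, an output of constant size at $\bar x$ requires $\mathcal E_{\rm tr}+R^{(0)}\gtrsim\rho^3$.

### 3.2. Flatness Penalty and Target Loss

The exponent three is optimal.

**Theorem 3.2.** *Fix $\delta\in(0,1]$ and let $W\ge3Hm$. With constants depending only on $\mu$, the teacher and $\delta$,*
$$\inf_\theta\big(\mathcal E_{\rm tr}+R^{\rm FAD}\big)\asymp\frac{\rho^2}{m},\qquad\quad \inf_{\theta:\ \mathcal E_{\rm te}(\theta)\le(1-\delta)V}\big(\mathcal E_{\rm tr}+R^{\rm FAD}\big)\asymp\frac{\rho^2}{m}+\rho^3.$$
*The second upper bound is achieved by a network with $\mathcal E_{\rm tr}=\mathcal E_{\rm te}=0$.*

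*Remark.* Requiring transfer multiplies the optimum by $\Theta(1+m\rho)$. Slight transfer and perfect transfer have the same cost up to constants, and tuning $\alpha$ does not change the order.

Now consider the objective of [1], with optional weight decay:
$$\mathcal L(\theta)=\mathcal E_{\rm tr}(\theta)+\beta R^{\rm FAD}(\theta)+\omega\|\theta\|^2.$$

**Corollary 3.3.** *Let $W\ge3Hm$, $0<\beta\le1$ and $0\le\omega\le\beta\rho^2/(mW)$. Every $\hat\theta$ with $\mathcal L(\hat\theta)\le2\inf\mathcal L$ satisfies $\mathcal E_{\rm tr}(\hat\theta)\le C\rho^2/m$ and has the following properties.*

*(a) As $m\rho\to\infty$, the target output tends to zero in probability, and $\mathcal E_{\rm te}(\hat\theta)\ge V-o(1)$.*

*(b) As $m\rho^2\to\infty$, the whole hidden layer is zero on a $1-o(1)$ fraction of target inputs.*

*(c) If $\mu$ has a density, $\omega>0$ and $\hat\theta$ is an exact minimizer, then (a) and (b) also hold for the new style $s_{m+1}$.*

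*Remark.* In case (b), even retraining the last layer on labeled target data cannot recover the lost information. The corollary also excludes any bound on target loss, uniform in $m$, that tends to zero with $\mathcal E_{\rm tr}+R^{\rm FAD}$.

### 3.3. Other Penalties and Output Bias

The failure is caused by pooling the domains inside the penalty. Let $R_e^{\rm FAD}$ be the flatness of $\mathcal E_e$ alone, in the spirit of [12].

**Proposition 3.4.** *Let $W\ge H$, $0\le\beta\le1$ and $\omega>0$. Every minimizer of*
$$\frac1m\sum_{e=1}^m\big(\mathcal E_e+\beta R_e^{\rm FAD}\big)+\omega\|\theta\|^2$$
*has the same hidden representation at styles $s_1,\dots,s_m$ and $\bar s$. It satisfies $\mathcal E_{\rm te}=\mathcal E_{\rm tr}\le C(\beta\rho^2+\omega)$. If $\beta=0$, it also satisfies $\mathcal E_{\rm new}\le C(\omega+1/m)$.*

For squared loss, a trainable output bias gives every network flatness at least $\rho^2/2$. This removes the multiplicative gap in Theorem 3.2, but the minimizers still fail when $m$ is large enough.

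**Proposition 3.5.** *Use squared loss, add a trainable output bias $b$, and take $W,\beta,\omega$ as in Corollary 3.3. If $\mathcal L(\hat\theta)\le\inf\mathcal L+\beta\rho^2/m$, then $\mathcal E_{\rm tr}(\hat\theta)\le C\rho^2/m$. As $m\rho^2\to\infty$, we have $f_{\hat\theta}-\hat b\to0$ in probability on the target.*

## 4. Comparison of Optimizers

The FAD iteration only approximates the gradient of its objective, so it needs a separate analysis. Write $g_i=\nabla\mathcal E_{\rm tr}(\tilde\theta_i)$. The full-batch update of [1], with stabilizing constant $\xi=0$, is
$$\tilde\theta_0=\theta,\quad \tilde\theta_1=\theta+\rho\frac{g_0}{\|g_0\|},\quad \tilde\theta_2=\theta+\rho\frac{g_1-g_0}{\|g_1-g_0\|},\quad \tilde\theta_3=\tilde\theta_2+\rho\frac{g_2}{\|g_2\|},$$
$$\theta\leftarrow\theta-\eta\big[g_0+\beta\alpha(g_1-g_0)+\beta(1-\alpha)(g_3-g_2)\big].\tag{3}$$

Take $\mu$ uniform on $\{\pm1\}$, $f^*(z)=z$ and squared loss. For $y=\pm1$, put $x_{y,0}=(y,\bar s,1)$ and $x_{y,e}=(y,s_e,1)$. Each class has one shared unit and $m$ domain-specific units. For $u,v>0$, their weights are
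$$a_{y,0}=\frac{yu}2,\qquad p_{y,0}(x)=4(yz-1)+\frac u2\,\frac{\langle x_{y,0},x\rangle}{\|x_{y,0}\|},$$
$$a_{y,e}=\frac{yv}{2\sqrt m},\qquad p_{y,e}(x)=4(yz-1)+4(s^{(e)}-1)+\frac v{2\sqrt m}\,\frac{\langle x_{y,e},x\rangle}{\sqrt3}.$$
All weights are trained. Set $A=\frac14\sqrt{2+1/m}$, $B=\sqrt3/(4m)$ and
$$\Omega=\Big\{(u,v):\ u,v>0,\ \ |Au^2+Bv^2-1|\le\rho\sqrt{A^2u^2+B^2v^2}\Big\}.$$

**Theorem 4.1.** *There is an absolute $c>0$ such that the following holds for all $m\ge2$ and constant parameters $0<\eta\le c$ and $0<\rho\le c/\sqrt m$. Initialize at $(u_0,v_0)\in\Omega$, and put $\varepsilon_0=Bv_0^2$.*

*(a) Gradient descent has $\mathcal E_{\rm tr}\to0$ and $\mathcal E_{\rm te}\le\frac12(\varepsilon_0+\rho)^2$ at every step.*

*(b) For each $\alpha\in[0,1]$ and $\beta\in(0,1]$, and for almost every $(u_0,v_0)\in\Omega$, iteration (3) is defined at every step $t$ and satisfies*
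$$\mathcal E_{\rm tr}(\theta_t)\le\frac{\rho^2}2,\qquad |f_{\theta_t}(x_{\pm1,0})|\le2\Big(\frac2{\varepsilon_0}\Big)^m e^{-\eta\beta\rho^2t/12}.$$
*In particular, $\mathcal E_{\rm te}(\theta_t)\to V=\frac12$.*

*Remark.* For small $\varepsilon_0$, the initial network is nearly perfect on the target. FAD amplifies its domain-specific units until they replace the shared ones. The case $\alpha=\beta=1$ is SAM.

## 5. Discussions

In this model, source loss plus flatness can be lowered to order $\rho^2/m+\rho^3$ while keeping transfer, and no further. Placing the target at the center of the source styles therefore does not give the control of discrepancy sought in [1]. There is no conflict with the bound in [1], which retains the discrepancy and assumes a bounded loss. Our proofs use the growth of the usual training losses.

The results have two main limitations. First, they concern two-layer networks with scalar output and linearly separable styles, and their constants are not optimized. They make no prediction about the ResNet experiments in [1]. Second, Theorem 4.1 uses full batches, constant hyperparameters and a structured initialization. We leave open whether minibatch training from random weights produces the same specialization.

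## Appendix A. Omitted Proofs

### A.1. Proof of Theorem 3.1

Let $Q\le\kappa P$ have mean $\bar x$. In both parts $\lambda\le1$. Put $\varepsilon=\lambda\rho^2/16\le1$.

For $\theta'\in B(\theta,\rho)$, the residual $r=|f_{\theta'}-f^*|$ satisfies $\mathbb E_Q\min(r^2,r)\le\varepsilon$, by (1) and (2). Let $U$ be an event with $Q(U)=q$. Splitting at $r=1$ and applying Cauchy–Schwarz gives $\mathbb E_Q[r1_U]\le\sqrt{\varepsilon q}+\varepsilon$. Thus, for any $\theta',\theta''$ in the ball,
$$\mathbb E_Q\big[|f_{\theta'}-f_{\theta''}|1_U\big]\le\rho\sqrt{\lambda\max(q,\varepsilon)}\le\rho\sqrt\lambda.\tag{4}$$

**Part (a).** Suppose $p_j(\bar x)>0$. Raise the bias of unit $j$ by $\rho/\sqrt2$, and change $a_j$ by either of $\pm\rho/\sqrt2$. The two resulting networks differ by $\sqrt2\rho\,\sigma(p_j+\rho/\sqrt2)$. By Jensen's inequality, this has $Q$-mean at least $\rho^2$. Hence (4) gives $\lambda\ge\rho^2$.

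**Part (b).** By (a), we may assume $\lambda\ge\rho^2$. Let $\nu_j=\mathbb E_Q\sigma(p_j)\ge\sigma(p_j(\bar x))$. Moving $a$ a distance $\rho$ along $\nu$ changes the mean output by $\rho\|\nu\|$, so
$$\|\nu\|\le\sqrt\lambda.\tag{5}$$
Let $J=\{j:a_j>0,\ p_j(\bar x)>0\}$. Then $f_\theta(\bar x)\le\sum_Ja_j\nu_j$. Call $j\in J$ *large* if $\nu_j>\rho/4$, and *small* otherwise.

*Large units.* Let $U=\{p_j>0\}$ and $q=Q(U)$. Changing $a_j$ by $\rho$ gives $\nu_j\le\sqrt{\lambda\max(q,\varepsilon)}$. Since $\sqrt{\lambda\varepsilon}\le\rho/4$, we must have $q>\varepsilon$, and so $\nu_j\le\sqrt{\lambda q}$. Raising the bias by $\rho$ changes the output by $a_j\rho$ on $U$, so $a_jq\le\sqrt{\lambda q}$. Therefore
$$a_j\nu_j\le\lambda\le16\lambda\nu_j^2/\rho^2.$$

*Small units.* For a nonempty $I\subseteq J$, raise the bias of each $j\in I$ by $\rho a_j/\|a_I\|$. This perturbation has norm $\rho$. It increases the $Q$-mean output by at least
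$$\sum_{j\in I}a_j\Big(p_j(\bar x)+\frac{\rho a_j}{\|a_I\|}-\nu_j\Big)\ge\|a_I\|\big(\rho-\|\nu_I\|\big).\tag{6}$$
If $\|\nu_I\|\le\rho/2$, then (4) gives $\|a_I\|\le2\sqrt\lambda$, and (5) gives $\sum_Ia_j\nu_j\le2\lambda$.

Group the small units greedily, closing a group as soon as $\|\nu_I\|^2>\rho^2/8$. Every group has $\|\nu_I\|^2\le3\rho^2/16$. Each closed group therefore contributes at most $2\lambda\le16\lambda\|\nu_I\|^2/\rho^2$, and at most one group remains unclosed.

Summing over large units and groups,
$$f_\theta(\bar x)\le2\lambda+16\lambda\|\nu\|^2/\rho^2\le18\lambda^2/\rho^2.$$
The same argument for the units with $a_j<0$ bounds $-f_\theta(\bar x)$. ∎

### A.2. Proof of Theorem 3.2

We use three lemmas.

**Lemma A.1.** *Let $Q\le\kappa P$ be a probability measure, and suppose $\lambda\le1$ in (2). If every closed half-space containing $x_0$ has $Q$-mass at least $t>0$, then $|f_\theta(x_0)|\le\lambda/t^2$.*

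*Proof.* Inequalities (4) and (5) do not use the mean of $Q$. Let $J=\{j:a_j>0,\ p_j(x_0)>0\}$. For $j\in J$, we have $Q(p_j\ge p_j(x_0))\ge t$, so $\nu_j\ge tp_j(x_0)$. Raising the biases by $\rho a_J/\|a_J\|$ increases the mean output by at least $\rho t\|a_J\|$. Thus $f_\theta(x_0)\le\|a_J\|\|\nu\|/t\le\lambda/t^2$. Negative weights are treated in the same way. ∎

**Lemma A.2.** *For every $\zeta>0$ there are a compact $K$ with $\mu(K)\ge1-\zeta$ and a finite $\kappa$ such that, for each $z\in K$:*

*(i) $z$ is the mean of a probability measure bounded by $\kappa\mu$;*

*(ii) every closed half-space containing $z$ has $\mu$-mass at least $1/\kappa$.*

*If $\mu$ has a density, both properties hold on a neighborhood of $K$.*

*Proof.* For finite support, let $K$ be the support and $1/\kappa$ the smallest atom.

If $\mu$ has a density, the boundary of the convex hull of its support is null. Choose $K$, and a compact neighborhood $K'$ of it, in the interior of that hull. By compactness, $K'$ lies in the interior of the hull of finitely many support points. Choose balls $B_i$ around these points, so small that the hull of any selection $z_i\in B_i$ contains $K'$. Set $1/\kappa=\min_i\mu(B_i)$.

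Selecting the means of the measures $\mu(\cdot\mid B_i)$ proves (i). A half-space meeting $K'$ must contain some $B_i$, since otherwise we could select every $z_i$ outside it. This proves (ii). ∎

Take the product of the measure in (i) with the uniform law on the source styles. This shows that $(z,\bar s,1)$ is $\kappa$-deep, with $\kappa$ independent of $m$.

**Lemma A.3.** *Suppose $\mathcal E_{\rm tr}(\theta)=0$.*

*(i) If $\theta'\mapsto f_{\theta'}\in L^2(P)$ is $L$-Lipschitz on $B(\theta,\rho)$, then $R^{(0)}\le L^2\rho^2/2$ and $R^{(1)}\le L^2\rho^2$.*

*(ii) Suppose each unit $j$ has $|a_j|\le1$ and is assigned a set $T_j$ of at most $\phi m$ sources, with $p_j\le4$ on those sources and $p_j\le-2\rho$ on the others. If each source belongs to at most $N$ sets, then (i) applies with $L^2=49N\phi$.*

*Proof.* Integrating the derivative bound in (1) gives
$$|\ell(t,y)-\ell(t',y)|\le\tfrac12\big(|t-y|+|t'-y|\big)|t-t'|.$$
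Residuals on the ball have $L^2$ norm at most $L\rho$, so Cauchy–Schwarz proves (i).

For (ii), source inputs have norm at most $\sqrt3$. Hence unit $j$ stays off outside $T_j$ throughout the ball. On $T_j$, its output changes by at most $6|\Delta a_j|+2\sqrt3\|\Delta w_j\|\le7\|\Delta\theta_j\|$. The squared output change on source $e$ is therefore at most $49N\sum_{j:e\in T_j}\|\Delta\theta_j\|^2$. Averaging over $e$ proves the claim. ∎

**Upper bounds.** For an affine $\pi$ with $|\pi|\le4$ on the unit ball, call a unit with preactivation
$$\pi(z)-8(1-s^{(e)})$$
an *$e$-copy* of $\pi$. Its preactivation equals $\pi$ on source $e$, is at most $-4$ on the other sources, and is nonpositive on the target. Give all unused units outer weight $0$ and constant preactivation $-2$.

Let $\theta^{\rm sep}$ contain an $e$-copy of $\pi_i$ with outer weight $a_i^*$, for every $i$ and $e$. It fits every source exactly. Lemma A.3 gives
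$$R^{\rm FAD}(\theta^{\rm sep})\le49H\rho^2/m,\qquad\text{and also}\qquad\|\theta^{\rm sep}\|^2\le CW.\tag{7}$$

To obtain transfer, put $k=\max\{1,\min(m,\lfloor1/(2\rho)\rfloor)\}$, so that $1/k\le1/m+4\rho$. Partition the sources into sets $T_1,\dots,T_k$ with fractions $\phi_l=|T_l|/m\in[1/(2k),2/k]$. For each $i$ and $l$, add to $\theta^{\rm sep}$ a unit with outer weight $a_i^*$ and preactivation
$$\phi_l\pi_i(z)+3\Big(\sum_{e\in T_l}s^{(e)}-\phi_l\Big).$$

- On the target, these units sum to $\sum_{i,l}a_i^*\phi_l\sigma(\pi_i)=f^*$.
- On sources outside $T_l$, which exist only when $k\ge2$, the preactivation is at most $-2\phi_l\le-1/k\le-2\rho$.
- On a source $e\in T_l$, the preactivation is an affine function of $z$ bounded by $3$. Cancel its contribution with an $e$-copy of outer weight $-a_i^*$.

The resulting network uses at most $3Hm$ units and has $\mathcal E_{\rm tr}=\mathcal E_{\rm te}=0$. Lemma A.3, with $N=3H$ and $\phi=2/k$, gives $R^{\rm FAD}\le C(\rho^2/m+\rho^3)$.

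**Lower bounds.** Take $\zeta=\delta V/6$, and take $K,\kappa$ from Lemma A.2. Suppose that, at some style, $|f_\theta|\le\zeta$ for all $z\in K$. By (1) and $\ell(0,f^*)\le\frac12$, the loss at that style is at least
$$V-3\zeta=(1-\delta/2)V.\tag{8}$$
Write $S=\mathcal E_{\rm tr}+R^{\rm FAD}\ge\mathcal E_{\rm tr}+R^{(0)}$.

Suppose $S\le c\rho^3$. For sufficiently small $c$, Theorem 3.1 bounds the target output on $K$ by $18(320\kappa c)^2\le\zeta$. Then (8) gives $\mathcal E_{\rm te}>(1-\delta)V$.

Suppose instead that $S\le c\rho^2/m$. Apply Lemma A.1 to the first source distribution, which is bounded by $mP$, with $t=1/\kappa$. For sufficiently small $c$, the output at style $s_1$ is at most $320c\kappa^2\le\zeta$ in absolute value on $K$. Then (8) gives $\mathcal E_1\ge V/2$. But $\mathcal E_1\le mS\le c$, which is a contradiction when $c<V/2$.

Thus every network has $S\ge c\rho^2/m$, and every network meeting the transfer requirement also has $S\ge c\rho^3$. ∎

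### A.3. Proof of Corollary 3.3

By (7), $\mathcal L(\hat\theta)\le C\beta\rho^2/m$. Since $\beta\le1$, we get $\mathcal E_{\rm tr}+R^{(0)}\le C\rho^2/m$.

Fix $\zeta\in(0,1)$ and take $K,\kappa$ from Lemma A.2. In Theorem 3.1 we have $\lambda\le C\kappa/m$. For large $m$, the target output on $K$ is therefore at most $C\kappa^2/(m\rho)^2$ in absolute value. Moreover, all units vanish there once $m\rho^2>C\kappa$. As in (8), the target loss is eventually at least $V-3\zeta$. Since $\zeta$ is arbitrary, (a) and (b) follow.

For (c), note that minimizers exist because the objective is lower semicontinuous and coercive. Projecting each $w_j$ onto the span of the source inputs leaves the entire function $\epsilon\mapsto\mathcal E_{\rm tr}(\theta+\epsilon)$ unchanged. It therefore leaves both flatness terms unchanged. Since $\omega>0$, each $w_j$ of a minimizer lies in that span.

Every vector in the span has a zero $(m+1)$-th style coordinate, and its bias equals the sum of its style coordinates. Hence
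$$p_j(z,s_{m+1},1)=\frac m{m+1}\,p_j\big((1+1/m)z,\bar s,1\big).$$
For large $m$, the set $(1+1/m)K$ lies in the neighborhood provided by Lemma A.2. The preceding estimates apply there. ∎

### A.4. Proof of Proposition 3.4

Write $w_j=(v_j,c_j,b_j)$. On source $e$, unit $j$ has effective bias $b_{je}=b_j+c_j^{(e)}$. The quantity $\mathcal E_e+\beta R_e^{\rm FAD}$ depends only on $(a_j,v_j,b_{je})_j$. By permutation symmetry, it is the same function of these variables for every $e$.

Let $\bar b_j$ and $\mathrm{Var}_j$ be the mean and variance of $b_{je}$ over $e$. For prescribed effective biases,
$$\min\big(b_j^2+\|c_j\|^2\big)=m\,\mathrm{Var}_j+\frac m{m+1}\bar b_j^2.$$

Let $\theta^{(e)}$ be the least-norm network that keeps $a_j,v_j$ and uses the effective biases $b_{je}$ on all sources. The corresponding cost of unit $j$, averaged over $e$, is $\frac m{m+1}(\mathrm{Var}_j+\bar b_j^2)$. The loss and flatness terms of the $\theta^{(e)}$ average to those of $\theta$. Consequently, some $\theta^{(e)}$ is strictly better than $\theta$ unless every $\mathrm{Var}_j$ is zero. A minimizer therefore has identical preactivations on all sources, and also at their average.

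Compare with the teacher, padded with zero units. Its norm is at most $C$, and on source inputs
$$|f_{\theta'}(x)-f_{\theta''}(x)|\le\sqrt3\,(\|\theta'\|+\|\theta''\|)\,\|\theta'-\theta''\|.$$
Lemma A.3(i), applied to each source, bounds its objective by $C(\beta\rho^2+\omega)$.

When $\beta=0$, this comparison also gives $\|\theta\|\le C$ for a minimizer. Norm minimality gives $c_j^{(e)}=b_j/m$ for $e\le m$ and $c_j^{(m+1)}=0$. Passing to the new style thus changes the bounded output by at most $\sum_j|a_jb_j|/m\le C/m$. By (1), the loss changes by at most $C/m$. ∎

### A.5. Proof of Proposition 3.5

Put $F_0=\beta\rho^2(1-\alpha/2)$. Around $\theta^{\rm sep}$ with $b=0$, Lemma A.3(ii) and Cauchy–Schwarz give a Lipschitz constant with $L^2\le1+49H/m$. Hence $\mathcal L(\hat\theta)\le F_0+C\beta\rho^2/m$.

Let $\bar r(\theta)=\mathbb E_P(f_\theta-f^*)=\partial_b\mathcal E_{\rm tr}$, and let $M$ be the maximum of $|\bar r|$ on $B(\hat\theta,\rho)$. At $\hat\theta$, varying $b$ and applying Jensen's inequality give
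$$M\ge\rho+|\bar r(\hat\theta)|,\qquad R^{(0)}\ge\rho^2/2,\qquad \mathcal E_{\rm tr}+R^{(0)}\ge M^2/2,\qquad R^{(1)}\ge\rho M.$$
It follows that $\mathcal L-F_0\ge\mathcal E_{\rm tr}$ and $\mathcal L-F_0\ge\beta\rho(M-\rho)$. This proves the source bound. It also gives $M\le\rho(1+\gamma)$ with $\gamma=C/m$, and we may assume $\gamma\le1$.

Consider a perturbation of the other weights, of norm $t\le\rho$, that changes the output by a function $\Delta$ of constant sign. We can still move $b$ by $\sqrt{\rho^2-t^2}\ge\rho-t^2/\rho$. Thus, for $Q\le\kappa P$,
$$\mathbb E_Q|\Delta|\le\kappa|\mathbb E_P\Delta|\le\kappa(2\rho\gamma+t^2/\rho).$$

Use the notation of Section A.1 at a $\kappa$-deep point $\bar x$. Moving $a$ along $\nu$ with $t=\rho\sqrt\gamma$ gives $\|\nu\|\le3\kappa\sqrt\gamma$. This is at most $\rho/2$ once $m\rho^2$ is large. Then (6), with $I=J$ and $t=\rho$, gives $\|a_J\|\le6\kappa$. Treating negative weights in the same way, we obtain
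$$|f_{\hat\theta}(\bar x)-\hat b|\le18\kappa^2\sqrt\gamma.$$
Lemma A.2 completes the proof. ∎

### A.6. Proof of Theorem 4.1

All implicit constants in this proof are absolute. We use $0.35<A<0.4$, $A-B>1/8$ and $A/B\le m$.

**Reduction to a plane.** The map $(u,v)\mapsto\theta$ is an affine isometry. Suppose $u,v>0$ and $F=Au^2+Bv^2<2$. Then $u/2<1.2$ and $v/(2\sqrt m)<1.1$. On $x_{y,e}$, units $(y,0)$ and $(y,e)$ have positive preactivation, and all others have negative preactivation. On $x_{y,0}$, only unit $(y,0)$ is active. The source and target outputs are therefore $yF$ and $yAu^2$.

Put $r=F-1$. The gradients with respect to $(a_{y,0},w_{y,0})$ and $(a_{y,e},w_{y,e})$ are
$$\frac{ru}4\big(y\|x_{y,0}\|,\,x_{y,0}\big),\qquad \frac{rv}{4m^{3/2}}\big(y\sqrt3,\,x_{y,e}\big).$$
The full gradient is thus tangent to the plane. As long as the iterates and probes remain in this region, both algorithms act on $\theta=(u,v)$ with
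$$\mathcal E_{\rm tr}=r^2/2,\qquad\nabla\mathcal E_{\rm tr}=2rD\theta,\qquad D=\operatorname{diag}(A,B).$$

Let $G=\|D\theta\|$ and $\tau=\rho/G$. We have $BF\le G^2\le AF$. For small $c$, it follows that on $\Omega$ we have $|r|\le\rho G\le\frac12$ and $B/2\le G^2\le1$. Hence $\tau=O(c)$.

**The probes.** Suppose $r\ne0$, and let $\varsigma=\operatorname{sign}r$. Write $\tilde\theta_i=(u(1+X_i),v(1+Y_i))$, and let $r_i$ be its residual. With $(k_1,k_2,k_3)=(1,1,2)$, we claim that
$$X_i=k_i\varsigma\tau A(1+O(\tau)),\quad Y_i=k_i\varsigma\tau B(1+O(\tau)),\quad r_i=r+2k_i\varsigma\rho G(1+O(\tau)).\tag{9}$$

For each $i$, the third formula follows from the first two by expanding $F$. The first two are exact for $i=1$. Next,
$$g_1-g_0=2\big(Au(r_1-r+r_1X_1),\ Bv(r_1-r+r_1Y_1)\big).$$
Each coordinate is that of $4\varsigma\rho G\,D\theta$ multiplied by $1+O(\tau)$. Normalizing proves (9) for $i=2$. Finally, $g_2=2r_2D\tilde\theta_2$ with $\operatorname{sign}r_2=\varsigma$, which proves (9) for $i=3$. In particular, all probes are defined and remain in the required region.

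The update is $u'=u(1-2\eta AS_u)$ and $v'=v(1-2\eta BS_v)$, where
$$S_u=r+\beta\alpha\big[r_1(1+X_1)-r\big]+\beta(1-\alpha)\big[r_3(1+X_3)-r_2(1+X_2)\big],$$
and $S_v$ has $Y_i$ in place of $X_i$. By (9), both $\varsigma S_u$ and $\varsigma S_v$ have the form $|r|+2\beta\rho G(1+O(\tau))$. They therefore lie in $[|r|,4\rho G]$. Also,
$$r_i(X_i-Y_i)=(A-B)\big(k_i\tau|r|+2k_i^2\rho^2\big)+O(\tau\rho^2).$$
For small $c$, this gives
$$S_u-S_v\ge\beta\rho^2\big[(A-B)(6-4\alpha)-O(\tau)\big]\ge\beta\rho^2/8.\tag{10}$$

**Invariance of $\Omega$.** Expanding the new residual gives
$$r'=r-4\eta\big[A^2u^2S_u(1-\eta AS_u)+B^2v^2S_v(1-\eta BS_v)\big].\tag{11}$$
The factors $1-\eta AS_u$ and $1-\eta BS_v$ lie in $[\frac12,2]$. Hence
$$-32\eta\rho G^3\le\varsigma r'\le(1-2\eta G^2)|r|.$$
Meanwhile, $u',v'>0$ and $G'\ge G(1-8\eta\tau G^2)$. For small $c$, these inequalities imply $|r'|\le\rho G'$. The iterates therefore stay in $\Omega$, where $\mathcal E_{\rm tr}\le\rho^2/2$.

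**Almost every trajectory is defined.** The only possible obstruction is landing on the ellipse $r=0$. The Hessian $4D\theta\theta^\top D+2rD$ is $O(G^2)$ at all probes, and it changes by $O(\rho G)$ between $\theta$ and $\tilde\theta_1$. The Jacobian of $\tilde\theta_1$ is $I+O(\tau)$. Thus $g_1-g_0$ has Jacobian $O(\rho G)$, while its norm is at least $\rho G^2$.

It follows that $\tilde\theta_2$ and $\tilde\theta_3$ also have Jacobian $I+O(\tau)$. The update therefore has Jacobian $I+O(\eta)$, and it is a local diffeomorphism at each point of $\Omega\setminus\{r=0\}$. Preimages of null sets are null. Hence only a null set of initial points ever reaches the ellipse.

**Decay of the shared units.** Let $\Psi=A^{-1}\log u-B^{-1}\log v$. By concavity, $a\mapsto a^{-1}\log(1-at)$ is nonincreasing for $a>0$ with $at<1$. Using $A>B$ and (10),
$$\Psi'-\Psi\le\frac1B\log\frac{1-2\eta BS_u}{1-2\eta BS_v}\le-\frac{2\eta(S_u-S_v)}{1-2\eta BS_v}\le-\frac{\eta\beta\rho^2}8.$$
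Summing over steps and using $Bv_t^2\le2$ gives
$$\log\frac{u_t^2}{u_0^2}\le\frac AB\log\frac2{\varepsilon_0}-\frac{A\eta\beta\rho^2t}4.$$
Since $Au_0^2\le2$, $A/B\le m$ and $A>1/3$, part (b) follows.

**Gradient descent.** Here $S_u=S_v=r$, and $\Omega$ is again invariant. By (11), the residual keeps its sign and contracts geometrically. Both $Au_t^2$ and $Bv_t^2$ move monotonically in the same direction, so $|Bv_t^2-\varepsilon_0|\le|r_0|-|r_t|$. Therefore
$$|1-Au_t^2|=|Bv_t^2-r_t|\le\varepsilon_0+|r_0|\le\varepsilon_0+\rho,$$
which proves part (a). ∎
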